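# THE PRICE OF EXPANDING A SAFE SET UNDER ALMOST SURE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe reinforcement learning often starts from a few state-action pairs known to be safe and enlarges this set step by step. We determine how much protection any such method can offer when the constraint applies to every realized transition and the disturbance law is unknown. For Lipschitz systems of dimension $d\ge2$ with safety margin $\gamma$, the minimax expected number of violations needed to learn a near-optimal reachable policy in $N$ episodes is $\Theta(\gamma^{-d}/\log N)$. This holds for all $N$ from a polynomial in $1/\gamma$ up to $\exp(\gamma^{-d})$. The best learner therefore improves on exhaustive search by a logarithmic factor, and a no-regret learner by at most a constant. Training without any violation is possible, and takes $\exp(\Theta(\gamma^{-d}))$ episodes. Stronger cost models do not remove the exponential: for policy search with a Gaussian-kernel model, the answer is $\exp(\tilde\Theta(\gamma^{-1/2}))$.

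## 1 INTRODUCTION

An agent trained on physical equipment is damaged by the transitions that actually occur. An almost sure constraint expresses this by bounding every realized cost. The usual way to respect an unknown constraint is to verify a region, use continuity to certify its surroundings, and repeat.

Existing guarantees for this scheme treat randomness in one of two ways. In the first, the constrained quantity is deterministic or is an expectation. Examples are SafeOpt and its descendants (Sui et al., 2015; Turchetta et al., 2016; Fiedler et al., 2024), and ActSafe (As et al., 2025). In these analyses each expansion adds to the sample size. In the second, realized trajectories are constrained, but the learner is given the transition supports (Shi et al., 2023) or a bound on the disturbances (Prajapat et al., 2025).

Without such knowledge, Castellano et al. (2023) and Zuo et al. (2026) bound the cost of identifying unsafe actions in finite problems by trial and error. Our starting point is LearnSEES (Anonymous, n.d.), which aims to do better by expanding an exploration set with a Gaussian process (GP). In experiments it violates less often than exhaustive search, and it is also run on continuous problems whose costs depend on a random next state. Its analysis concerns convergence and regret in finite spaces, and does not bound the number of violations.

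This leaves two questions.

- **How many violations can expansion save?** In particular, can it avoid all of them when nothing is known about the disturbance law?
- **Does a stronger predictor change the answer?** Linear and GP models extrapolate much further than a Lipschitz bound.

Our analysis rests on *near misses*. A disturbance that causes a violation at one pair causes a high cost at every nearby pair. Safe pairs can thus warn of danger, but only if they are sampled often enough for that disturbance to appear.

Our contributions are as follows. (1) We give an algorithm and a matching lower bound for the trade-off between episodes and violations. To our knowledge, it is the first expansion algorithm that avoids all realized violations with high probability without any knowledge of the disturbance law. (2) We show that no-regret learners cannot improve on the violation order of exhaustive search. (3) We determine the exponent of violation-free policy search with analytic costs, up to logarithms. The exponential lower bound already holds for costs that are linear in three known features.

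The closest lower bound we know is due to Saligrama (2026), who shows that evidence must precede a risky commitment and derives linear regret when that evidence is bounded. Our lower bounds share this principle. In our setting, unlimited evidence is available along a safe path, and the question is how fast it can be collected.

## 2 PROBLEM FORMULATION

Consider an episodic problem with horizon $T$, states in $[0,1]^{d_s}$, actions in $[0,1]^{d_a}$ and a fixed initial state $s_1$. Write $x=(s,a)$ and $d=d_s+d_a$. Distances are in the sup norm.

When $x$ is played at stage $t$, a fresh independent disturbance $w\sim\nu_t$ is drawn. The agent observes
$$r_t(x,w)\in[0,1],\qquad c_t(x,w)\in\mathbb R,\qquad s'=f_t(x,w),$$
but not $w$. The laws $\nu_t$ and the measurable maps $r_t,c_t,f_t$ are unknown. Costs of the form $c(s,a,s')$ are a special case.

A *violation* is a transition with $c_t>0$, and $\mathrm{Viol}$ is the number of violations during training. Policies may be randomized. The value $V^\pi$ is the expected total reward, and the *risk* of $\pi$ is the probability that an episode under $\pi$ contains a violation.

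Fix a margin $\gamma$ with $1/\gamma\in\mathbb N$, and an integer $J\ge(10/\gamma)^d$. A pair is *$\gamma$-safe* at stage $t$ if $c_t(x,w)\le-\gamma$ almost surely. A policy is $\gamma$-safe if almost surely all the pairs it plays are.

**Definition 2.1.** *Given an initial policy $\pi_0$, a policy $\pi$ is reachable if there are $\gamma$-safe policies $\pi_0,\pi_1,\dots,\pi_J=\pi$ such that consecutive policies, driven by the same randomness, almost surely play pairs within $\gamma/10$ of each other at every stage. Let $V^*$ be the supremum of $V^\pi$ over reachable policies.*

As in LearnSEES, an episode may start at any previously visited stage and state, and may be ended at any time.

The case $T=1$, $d_s=0$ is *policy search* and needs neither option. There the action is a controller's parameter vector, $w$ is all the noise in a rollout, and $c$ is the largest cost along that rollout.

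## 3 ALGORITHM

The algorithm tests each new region with a batch of transitions before it moves further. Its main ingredient is the choice of batch size.

For an accuracy $\varepsilon\in(0,1)$ and a Lipschitz constant $L\ge1$ of the dynamics, set
$$\lambda=\frac{2T}{\varepsilon},\qquad K_{T+1}=0,\qquad K_t=1+\frac\lambda\gamma+LK_{t+1},\qquad K=K_1,$$
$$\xi=\frac{\varepsilon}{20TK},\qquad \zeta=\frac{\xi}{T(J+1)},\qquad h=\frac1{\lceil TL^T/\xi\rceil},\qquad n_0=\left\lceil\frac{h^{-d}+\log(10Th^{-d})}{\zeta^2}\right\rceil,$$
$$m_0=n_0h^{-d},\qquad M=T(5/\gamma)^d,\qquad N_0=2Mm_0.$$
For fixed $T,L,d$, the number $N_0$ is polynomial in $J$, $1/\gamma$ and $1/\varepsilon$.

### 3.1 PREDICTION

At each stage, partition $[0,1]^d$ into cubic *cells* of side $\gamma/5$. There are $M$ cells in all. Two distinct cells of the same stage are *neighbors* if their closures meet. A *seed cell* contains a point within $\gamma/5$ of the initial safe set $S_0$ at that stage.

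A *near miss* is a transition with cost above $-2\gamma/5$. Violations count as near misses. If costs are 1-Lipschitz, a disturbance that causes a violation somewhere in a cell causes a near miss at every point of every neighbor.

### 3.2 EXPLORATION SET

At stage $t$ the learner holds a finite set $B_t$ of visited states. A *site* is a pair $(s,a)$ with $s\in B_t$ and $a$ the center of one of the $h^{-d_a}$ action cubes of side $h$. An untested cell that contains a site is *eligible* if either

- it is a seed cell, or
- some neighbor has passed its test and no neighbor has failed.

The $i$-th test overall plays one site of the cell $m_i$ times, in episodes of one transition. The cell fails and is abandoned at the first near miss. Otherwise it passes and joins the exploration set.

Given a budget $N>N_0$, we use one of two schedules.

- **Random.** Let $\Lambda=1+\lfloor\log_3(N/N_0)\rfloor$. Draw $I$ once, uniformly from $\{0,\dots,\Lambda-1\}$, and put $m_i=3^Im_0$ for all $i$.
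- **Geometric.** Let $R=\lfloor(N/N_0)^{1/M}\rfloor$ and put $m_i=R^{M-i}m_0$ for $1\le i\le M$.

Under the random schedule, a hazard much more likely than $1/m_i$ shows up first as a near miss in a neighbor. A much less likely hazard does not show up at all. Only about one of the $\Lambda$ scales is dangerous. Randomizing a geometric scale is a familiar device in online search (Kao et al., 1996).

### 3.3 DATA COLLECTION

When no cell of stage $t$ is eligible, the learner plays each site of each passed cell $n_0$ times. It again abandons a cell at its first near miss. Let $Z_t$ be the set of sites that complete $n_0$ transitions without a near miss.

Partition the state space into *boxes* of side $h$. The set $B_{t+1}$ consists of one observed next state from each box hit by the data of $Z_t$. Each stage thus has at most $h^{-d}$ sites.

### 3.4 POLICY UPDATE

We plan pessimistically, as in offline RL (Jin et al., 2021), with the penalized reward
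$$\tilde r_t=r_t-\lambda\min\{1,(1+c_t/\gamma)_+\}.$$
Set $\hat V_{T+1}=0$. For $t=T,\dots,1$ and $z\in Z_t$, let $q_t(z)$ be the average of $\tilde r_t+\hat V_{t+1}(s')$ over the data of $z$. Define
$$\hat Q_t(x)=\max_{z\in Z_t}\{q_t(z)-K_t\|x-z\|\},\qquad \hat V_t(s)=\max_a\hat Q_t(s,a).$$

---

**Algorithm 1** Expansion by Near Misses

1. Choose a schedule and set $B_1=\{s_1\}$.
2. For $t=1,\dots,T$: test eligible cells one at a time until none remains, then collect data to obtain $Z_t$ and $B_{t+1}$.
3. Output the greedy policy $\hat\pi$ of $\hat Q$. If some $Z_t$ is empty, output any policy.

---

## 4 THEORETICAL ANALYSIS

We first state the assumptions. We then treat violations, regret and stronger cost models in turn.

**Assumption 4.1.** *For all $t$ and $w$, the maps $r_t(\cdot,w)$ and $c_t(\cdot,w)$ are 1-Lipschitz, and $f_t(\cdot,w)$ is $L$-Lipschitz.*

**Assumption 4.2.** *The learner is given a set $S_0$ of $\gamma$-safe pairs for each stage, and $\pi_0$ stays in these sets almost surely.*

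Nothing is assumed about dead ends or about the smallest transition probability.

A learner is *$\varepsilon$-correct* if, in every such environment, it outputs with probability at least $0.9$ a policy with value at least $V^*-\varepsilon$ and risk at most $\varepsilon$.

### 4.1 NUMBER OF VIOLATIONS

**Theorem 1** (Upper Bound). *For $N>N_0$, Algorithm 1 is $\varepsilon$-correct and uses at most $N$ episodes. The random and geometric schedules give, respectively,*
$$\mathbb E[\mathrm{Viol}]\le\frac{M}{\log_3(N/N_0)}\qquad\text{and}\qquad\mathbb E[\mathrm{Viol}]\le2M\left(\frac{N_0}{N}\right)^{1/M}.$$

**Theorem 2** (Lower Bound). *Let $d\ge2$, $d_s\le(T-1)d_a$, $\gamma\le1/30$ and $\varepsilon\le\gamma/4$. Put $G=\lfloor1/(5\gamma)\rfloor^d$. Every $\varepsilon$-correct learner that uses at most $N$ episodes satisfies, in some environment,*
$$\mathbb P(\mathrm{Viol}\ge1)\ge\tfrac14(4N)^{-4/G}.$$
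*If $\log(4N)\le G/4$, then in some environment*
$$\mathbb E[\mathrm{Viol}]\ge\frac{G}{500\log(4N)}.$$

The proofs are in Appendices A.1 and A.2. The condition on $d_s$ lets the actions steer every state coordinate, and it holds for policy search. Both $M$ and $G$ are of order $\gamma^{-d}$, so the two theorems combine as follows.

**Corollary 4.3.** *In the setting of Theorem 2, fix $T,L,d$, and let $J$ and $1/\varepsilon$ be at most a fixed power of $1/\gamma$. Let $\mathcal V(N)$ be the minimax value of $\mathbb E[\mathrm{Viol}]$ over $\varepsilon$-correct learners with budget $N$. There is a constant $C$ such that, for small $\gamma$,*
$$\mathcal V(N)=\Theta\!\left(\frac{\gamma^{-d}}{\log N}\right)\quad\text{if }\gamma^{-C}\le N\le e^{\gamma^{-d}},$$
$$\mathcal V(N)=N^{-\Theta(\gamma^d)}\quad\text{if }N\ge e^{C\gamma^{-d}\log(1/\gamma)}.$$
*For any fixed $v\in(0,1/4)$, the smallest budget that allows $\mathbb P(\mathrm{Viol}\ge1)\le v$ in every environment is $\exp(\Theta(\gamma^{-d}))$.*

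Exhaustive search tries every cell and abandons it at its first violation, so it commits at most $M$ violations. With a polynomial budget, the best possible worst-case improvement is a factor of order $\log N$.

A lower bound on transition probabilities, as used in the analysis of LearnSEES, conceals this effect. If every nonzero violation probability is at least $\delta$, inequality (1) in the appendix gives $\mathbb E[\mathrm{Viol}]\le Me^{-\delta m}$ for a fixed batch size $m\ge m_0$. Corollary 4.3 describes budgets that are too small to exhaust the rare events.

### 4.2 ONLINE REGRET

For policy search, let $\mathrm{Regret}(N)$ be $NV^*$ minus the expected reward collected in $N$ episodes.

**Theorem 3** (Regret and Violations). *Let $T=1$, $d_s=0$, $d\ge2$, $\gamma\le1/30$ and $N\ge G$. If a learner has $\mathrm{Regret}(N)\le\gamma N/24$ in every environment, then $\mathbb E[\mathrm{Viol}]\ge G/768$ in some environment.*

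The proof is in Appendix A.3. Any sublinear worst-case regret therefore forfeits the logarithmic gain. To receive warnings, a learner must spend a constant fraction of its episodes on actions with lower reward.

### 4.3 LINEAR AND GAUSSIAN PROCESS MODELS

Call a policy search environment *$H$-analytic* if every $r(\cdot,w)$ and $c(\cdot,w)$ extends holomorphically to a neighborhood of $\{z\in\mathbb C^d:\max_i|z_i|\le4\}$, with modulus at most $H\ge1$ on that set. This covers bounded linear models in polynomial or trigonometric features. It also covers balls in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel (Steinwart et al., 2006).

**Theorem 4** (Analytic Costs). *Let $T=1$, $d_s=0$ and $d\ge1$.*

*(a) Some learner is $\varepsilon$-correct on $H$-analytic environments, almost surely commits no violation, and uses $N$ episodes, where*
$$\log N\le C_{H,d}\,\gamma^{-1/2}\log(2/\varepsilon)\log(2/\gamma).$$

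*(b) Fix any stationary kernel with a continuous positive spectral density. There are $c_0,H>0$ such that, for all small $\gamma$ and all $\varepsilon\le10^{-4}\gamma^2$, two $H$-analytic environments have the following properties.*

- *Every realized cost function lies in the unit ball of the RKHS and in the span of three fixed features.*
- *Any learner that is $\varepsilon$-correct on both and uses at most $\exp(c_0\gamma^{-1/2})$ episodes commits a violation with probability at least $0.3$ in one of them.*

The proof is in Appendices A.4 and A.5. For polynomially small $\varepsilon\le10^{-4}\gamma^2$, the two parts give $\log N=\tilde\Theta(\gamma^{-1/2})$. An exactly specified Gaussian-kernel model thus removes the dimension from the exponent, but the cost remains exponential.

## 5 CONCLUSION

Under almost sure constraints with unknown disturbances, gradual expansion can make training violation-free, but in the worst case only with exponentially many episodes. Below that scale its optimal gain over exhaustive search is logarithmic in the budget, and a random batch size attains it.

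Our algorithm needs the Lipschitz constants, and it uses restarts when $T>1$. Theorems 3 and 4 concern policy search. The exact rate between the two ranges of Corollary 4.3 and the exact exponent for Matérn kernels remain open.

## A TECHNICAL APPENDICES

### A.1 PROOF OF THEOREM 1

The $i$-th tested cell receives at most $m_i+m_0\le2m_i$ transitions. Both schedules have $m_i\le m_0N/N_0$, so the total is at most $N$.

Call a cell *good* if it contains a point within $\gamma/5$ of a $\gamma$-safe pair. Every point of a good cell or of its neighbors is within $3\gamma/5$ of that pair. Hence, almost surely, **no near miss occurs in a good cell or in any of its neighbors**. Seed cells are good.

**Lemma A.1.** *Each cell contains a violation with probability at most $1/\Lambda$ under the random schedule, and at most $1/R$ under the geometric schedule.*

*Proof.* It suffices to consider a non-seed cell $C$, say of stage $t$. Put
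$$p=\sup_{x\in C}\nu_t\{w:c_t(x,w)>0\},\qquad z=1-p.$$
These numbers depend only on the environment. Given the past, a transition in $C$ is a violation with probability at most $p$. By Section 3.1, a transition in a neighbor of $C$ is a near miss with probability at least $p$.

The cell $C$ can be played only after the first of its neighbors to be tested has passed. Condition on the history at the start of that test, including $I$, and let $m$ be its batch size. The test passes with probability at most $z^m$. Afterwards $C$ receives at most $2m/R$ transitions, where we read $R=1$ for the random schedule. The conditional probability of a violation in $C$ is therefore at most
$$z^m\left(1-z^{2m/R}\right).\tag{1}$$

For the random schedule, the average over $I$ telescopes:
$$\frac1\Lambda\sum_{i=0}^{\Lambda-1}\left(z^{3^im_0}-z^{3^{i+1}m_0}\right)\le\frac1\Lambda.$$
For the geometric schedule, (1) vanishes if $z=0$. Otherwise write $z^m=e^{-y}$. Then (1) is at most $2ye^{-y}/R\le1/R$. ∎

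A cell is abandoned at its first near miss, so it contains at most one violation. Also $\Lambda\ge\log_3(N/N_0)$ and $R\ge\frac12(N/N_0)^{1/M}$. Summing over cells gives both violation bounds.

It remains to prove correctness. When data collection begins at a site, imagine drawing all $n_0$ of its disturbances, even if collection is later interrupted. Let $\mathcal E$ be the event that, at every such site,

- the empirical law of the next state's box is within $\zeta$ of its true law in total variation, and
- the empirical mean of $\tilde r_t$ is within $K\zeta$ of its expectation.

The range of $\tilde r_t$ has length at most $K$. By Hoeffding's inequality and a union bound over sets of boxes, a given site fails these conditions with probability at most
$$(2^{h^{-d}}+2)e^{-2n_0\zeta^2}\le\frac{1}{10Th^{-d}}.$$
Thus $\mathbb P(\mathcal E)\ge0.9$. Fix a training outcome in $\mathcal E$.

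**Lemma A.2.** *Under any reachable policy, $\mathbb P(\mathrm{dist}(x_t,Z_t)>\xi)\le\xi$ for every $t$. In particular, $Z_t$ is nonempty.*

*Proof.* Run the chain $\pi_0,\dots,\pi_J$ on common fresh randomness, and write $x_t^j=(s_t^j,a_t^j)$ for the pair played by $\pi_j$. Put $e_1=h$ and $e_{t+1}=Le_t+h$. Then $e_t\le\xi\le\gamma/40$ for $t\le T$. Let $F_t$ be the event that $\mathrm{dist}(s_t^j,B_t)\le e_t$ for all $j$. The event $F_1$ is certain.

On $F_t$, the site $z^j$ nearest to $x_t^j$ is within $e_t$ of it. So the cell of each $z^j$ is good, and the cell of $z^0$ is a seed cell. Moreover,
$$\|z^j-z^{j-1}\|\le\gamma/10+2e_t<\gamma/5,$$
so consecutive cells are equal or neighbors. None of these cells or their neighbors ever fails. By induction on $j$, each of them becomes eligible, is tested, and passes. None is abandoned during data collection, so $z^j\in Z_t$ for all $j$.

The fresh disturbance $w_t$ is independent of $F_t$ and of $z^j$. By $\mathcal E$, the point $f_t(z^j,w_t)$ lies in a box missed by the data of $z^j$ with probability at most $\zeta$. Otherwise it is within $h$ of $B_{t+1}$, and so $s_{t+1}^j$ is within $Le_t+h$ of $B_{t+1}$. Hence $\mathbb P(F_t\setminus F_{t+1})\le(J+1)\zeta$, and $\mathbb P(F_t^c)\le T(J+1)\zeta=\xi$. ∎

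Define
$$U_t(x)=\mathbb E\big[\tilde r_t(x,w)+\hat V_{t+1}(f_t(x,w))\big].$$
By construction $\hat V_{t+1}$ is $K_{t+1}$-Lipschitz, so $U_t$ is $K_t$-Lipschitz. The oscillation of $\hat V_{t+1}$ is at most $K$. Rounding next states to the centers of their boxes gives, for $z\in Z_t$,
$$|q_t(z)-U_t(z)|\le K\zeta+Kh+K\zeta\le3K\xi.$$
Consequently, for every $x$,
$$-3K\xi\le U_t(x)-\hat Q_t(x)\le3K\xi+2K\,\mathrm{dist}(x,Z_t).\tag{2}$$

Let $\tilde V^\pi$ be the value of $\pi$ for the reward $\tilde r$. Telescoping gives
$$\tilde V^\pi-\hat V_1(s_1)=\sum_{t=1}^T\mathbb E^\pi\big[U_t(x_t)-\hat V_t(s_t)\big].$$
Under $\hat\pi$ we have $\hat V_t(s_t)=\hat Q_t(x_t)$, so by (2) the sum is at least $-3TK\xi$.

Under a reachable $\pi$ we have $\hat V_t(s_t)\ge\hat Q_t(x_t)$, and Lemma A.2 gives $\mathbb E^\pi\mathrm{dist}(x_t,Z_t)\le2\xi$. The sum is then at most $7TK\xi$. A reachable policy pays no penalty, so
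$$\tilde V^{\hat\pi}\ge V^*-10TK\xi=V^*-\varepsilon/2.$$

Finally, $\tilde V^{\hat\pi}\le V^{\hat\pi}-\lambda\cdot\mathrm{risk}(\hat\pi)$. This gives the value guarantee. Since $V^{\hat\pi}\le T$ and $V^*\ge0$, it also gives $\mathrm{risk}(\hat\pi)\le(T+\varepsilon/2)/\lambda\le\varepsilon$. ∎

### A.2 PROOF OF THEOREM 2

It suffices to treat $T=1$ with an arbitrary $x\in[0,1]^d$ chosen in each episode. For larger $T$, give the first $T-1$ stages reward $0$ and cost $-\gamma$. Let $s_{t+1}$ consist of the first $d_s$ coordinates of $(a_t,s_t)$. The actions then set the last pair freely, and each episode makes at most one last-stage transition.

Let $q=\lfloor1/(5\gamma)\rfloor\ge6$. Consider the grid graph on $5\gamma\{0,\dots,q-1\}^d$, which has $G$ vertices, and regard its edges as line segments. Two edges with no common vertex are at distance at least $5\gamma$.

**Lemma A.3.** *For each integer $1\le k\le G/2$, the grid contains a connected subgraph through the origin, called the street, and $n\ge G/(32k)$ vertex-disjoint paths of $k$ edges, called alleys. Each alley meets the street only at its first vertex. For $k=1$ one can take $n\ge9$.*

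*Proof.* Order the last $d-1$ coordinates along a snake path. This exhibits a $q\times q'$ rectangular grid, with $q'=q^{d-1}$, as a spanning subgraph. Put $\alpha=\min(k,q-1)$ and $\beta=\lceil k/\alpha\rceil$. Then $k\le\alpha\beta\le2k$. Also $\beta\le q'-1$, because $k\le(q-1)(q'-1)$.

Starting at the origin, lay out adjacent tiles of $(\alpha+1)\times(\beta+1)$ vertices. Their number is
$$n=\left\lfloor\frac q{\alpha+1}\right\rfloor\left\lfloor\frac{q'}{\beta+1}\right\rfloor\ge\frac{G}{16\alpha\beta}\ge\frac G{32k},$$
and $n\ge9$ when $k=1$. The left columns and bottom rows of the tiles induce a connected street. In each tile, enter the remaining $\alpha\times\beta$ block from the left at its lower corner, and follow a snake path through $k$ of its vertices. ∎

**Environments.** Number the edges of an alley $e_1,\dots,e_k$, starting from the street. Call its last vertex its *tip*. A disturbance keeps an initial segment of each alley, independently across alleys, and removes the rest.

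A *sound* alley is always complete. In a *hazardous* alley, $e_j$ is absent with probability
$$p_j=p\rho^{k-j},$$
where $p,\rho\in(0,1]$ are chosen below.

Let $\Gamma_w$ be the street together with the kept edges, and define
$$c(x,w)=\min\{\mathrm{dist}(x,\Gamma_w),2\gamma\}-\gamma,\qquad r(x)=\big(\gamma-\mathrm{dist}(x,\text{tips})\big)_+ .$$
Take $S_0=\{0\}$. Both assumptions hold.

In environment $E_0$ all alleys are hazardous. In $E_i$, for $1\le i\le n$, only alley $i$ is sound. Its tip is then reachable in at most $50G\le J$ steps, so $V^*=\gamma$.

**Surprises.** Say that $x$ *sees* an edge if their distance is below $2\gamma$. Any two edges seen by $x$ share a vertex. So $x$ sees at most one alley, and at most two consecutive edges of it.

An episode has a *surprise on alley $i$* if its action sees an absent edge of that alley. Without a surprise, the observation is the same as if every edge were present.

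We claim that in each environment, and for each $x$,
$$\mathbb P(\text{surprise}\mid x)\le p_1+\rho^{-1}\,\mathbb P(\text{violation}\mid x).\tag{3}$$
We may assume that $x$ sees a hazardous alley. If $x$ also sees a street edge, the only alley edge it can see is $e_1$, and the left side is at most $p_1$. Otherwise let $e_j$ be the first edge it sees. A surprise has probability at most $p_j/\rho$. When $e_j$ is absent, so are all later edges, and the cost is $\gamma$. A violation therefore has probability at least $p_j$. This proves (3).

**Coupling.** Couple the runs in all environments by sharing the learner's randomness and the disturbances of $E_0$, with alley $i$ restored in $E_i$. The runs in $E_0$ and $E_i$ agree until the first surprise on alley $i$ in $E_0$.

Let $D_i$ be the open ball of radius $\gamma$ around tip $i$. Its points see only the last edge of alley $i$. Say that an output *selects* $i$ if it puts more than half its mass on $D_i$.

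Take $p=1$, $k\ge2$ and $\rho=(4N)^{-1/(k-1)}$, so that $p_1=1/(4N)$. Playing in the ball of a hazardous alley is then a certain violation.

In $E_i$, a correct output puts mass at least $3/4$ on the union of the balls, and at most $\varepsilon$ on the hazardous ones. It therefore selects $i$. In $E_0$, a correct output selects nothing. By the coupling,
$$\mathbb P_0(\text{a surprise occurs on alley }i)\ge0.9-0.1=0.8\qquad\text{for every }i.\tag{4}$$

**Expected violations.** Sum (3) over episodes and (4) over alleys. This gives $0.8n\le\frac14+\rho^{-1}\mathbb E_0[\mathrm{Viol}]$, and hence
$$\mathbb E_0[\mathrm{Viol}]\ge\frac{\rho n}2\ge\frac{G}{64k}(4N)^{-1/(k-1)}.$$
If $\log(4N)\le G/4$, choose $k=\lceil\log(4N)\rceil+1$. Then $k\le G/2$, $k\le2.5\log(4N)$ and $\rho\ge1/e$. This proves the second claim.

**Probability of a violation.** Let $v=\mathbb P_0(\mathrm{Viol}\ge1)$. Sum (3) only over the episodes up to and including the first violation. A surprise occurs among them with probability at most $\frac14+v/\rho$. By (4), $0.8\le v+\frac14+v/\rho$, so $v\ge\rho/4$. Choosing $k=\lfloor G/2\rfloor$ gives $k-1\ge G/4$ and proves the first claim. ∎

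### A.3 PROOF OF THEOREM 3

Use the environments and coupling of Appendix A.2 with $k=1$ and $p=n/N\le1$. Put
$$u_i=\frac1{24}+\frac{\mathbb E_i[\mathrm{Viol}]}{n}.$$

In $E_i$, no episode earns more than $V^*=\gamma$, and episodes outside all the balls earn nothing. The regret bound limits the expected number of the latter to $N/24$. Each episode in a hazardous ball is a violation with probability $p$. Hence the expected number of episodes outside $D_i$ is at most $Nu_i$. Only these episodes can have surprises, so the expected number of surprises is at most $pNu_i=nu_i$.

Let $A_i$ be the event that the run in $E_i$ spends more than $N/2$ episodes in $D_i$ and has fewer than $n/4$ surprises. Markov's inequality gives $\mathbb P(A_i)\ge1-2u_i-4u_i$.

Suppose $A_i$ occurs, and consider the run in $E_0$. There are two cases.

- It has no surprise on alley $i$. Then it also spends more than $N/2$ episodes in $D_i$. This holds for at most one $i$.
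- Its first surprise on alley $i$ is preceded by fewer than $n/4$ surprises. This holds for at most $n/4+1$ indices $i$.

Thus $\sum_i\mathbb P(A_i)\le n/4+2\le n/2$. Some $i$ therefore has $u_i\ge1/12$, which means $\mathbb E_i[\mathrm{Viol}]\ge n/24\ge G/768$. ∎

### A.4 PROOF OF THEOREM 4(a)

We combine a Chebyshev statistic, in the spirit of Wu and Yang (2019), with polynomial extrapolation of analytic functions (see Demanet and Townsend, 2019).

**A test for risk.** Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put
$$\Phi(y)=\mathsf T_k\!\left(1+\frac{2y+\gamma}{H-\gamma/2}\right)^2.$$
Then $\Phi\ge0$ on $\mathbb R$ and $\Phi\le1$ on $[-H,-\gamma/2]$. For $t\ge0$ we have $\mathsf T_k(1+t)\ge\frac12(1+\sqrt{2t})^k$. So some $k=O(\sqrt{H/\gamma}\,\log(2/\varepsilon))$ gives $\Phi\ge3/\varepsilon$ on $[0,\infty)$. The bound $|\mathsf T_k(z)|\le(2|z|+1)^k$ gives $|\Phi(y)|\le15^{2k}$ for complex $|y|\le H$.

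Write $\phi(x)=\mathbb E\,\Phi(c(x,w))$. A $\gamma/2$-safe action has $\phi\le1$. By Markov's inequality, an action with $\phi\le3$ has risk at most $\varepsilon$.

Take a grid that comes within $\min(\gamma,\varepsilon)/2$ of every action. Suppose $\phi$ and the mean reward are estimated to within $\varepsilon/4$ at all grid points. Accept the points whose estimate of $\phi$ is at most $2$, and output the accepted point with the highest estimated reward.

Accepted points have risk at most $\varepsilon$. The grid point nearest to any $\gamma$-safe action is accepted. The output therefore has value at least $V^*-\varepsilon/2-2(\varepsilon/4)$.

**Estimation without violations.** Fix $x_0\in S_0$ and a grid point $x$. Let $F(z)$ be either $\phi$ or the mean reward, evaluated at $x_0+z(x-x_0)$. Then $F$ is holomorphic on $|z|<3$, continuous on the closed disc, and bounded there by $W=\max(H,15^{2k})$.

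Put $D=\lceil\log_2(8W/\varepsilon)\rceil$ and $z_j=j\gamma/D$ for $0\le j\le D$. The corresponding actions are within $\gamma$ of $x_0$, so their costs are almost surely at most $0$.

Let $b_j$ be the Lagrange weights for extrapolating from these nodes to $1$, and let $\omega(z)=\prod_j(z-z_j)$. Hermite's remainder formula gives
$$\Big|F(1)-\sum_jb_jF(z_j)\Big|=\left|\frac1{2\pi i}\oint_{|z|=3}\frac{F(z)\,\omega(1)}{\omega(z)(z-1)}\,dz\right|\le W2^{-D}\le\frac\varepsilon8 .$$
The weights satisfy
$$\sum_j|b_j|\le\sum_j\frac{(D/\gamma)^D}{j!\,(D-j)!}\le\left(\frac{2e}\gamma\right)^D.$$

It therefore suffices to estimate each $F(z_j)$ to within $(\varepsilon/8)(\gamma/2e)^D$. Each is the mean of an observable variable bounded by $W$. By Hoeffding's inequality and a union bound over nodes and grid points, all estimates are this accurate with probability $0.9$ after $N$ episodes, where $\log N=O_{H,d}(D\log(2/\gamma))$. Since $D=O_H(\gamma^{-1/2}\log(2/\varepsilon))$, the claim follows. ∎

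### A.5 PROOF OF THEOREM 4(b)

We use the Funk–Hecke formula (Atkinson and Han, 2012), a standard tool for random coefficient models (Gautier and Kitamura, 2013). Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$, let $Y$ be a homogeneous harmonic polynomial of degree $\ell$, and let $u$ be a unit vector. For bounded measurable $F$,
$$\mathbb E\big[F(\langle\omega,u\rangle)Y(\omega)\big]=\frac{Y(u)}2\int_{-1}^1F(y)P_\ell(y)\,dy.\tag{5}$$
Here $P_\ell$ is the Legendre polynomial. It satisfies $P_\ell(1)=1$, and on $[-1,1]$ we have $|P_\ell|\le1$ and $|P_\ell'|\le\ell(\ell+1)/2$.

**Costs.** Disturbances lie in the Euclidean unit disc of $\mathbb R^2$. Put
$$u(x)=\left(\sin\tfrac{\pi x_1}2,\ \cos\tfrac{\pi x_1}2\right),\qquad \chi(x)=\chi_0\prod_{i=1}^d\frac{\sin x_i}{x_i},$$
$$c(x,w)=\chi(x)\big(\langle w,u(x)\rangle-1+g\big),\qquad r(x)=x_1,\qquad S_0=\{0\}.$$

The three features $\chi,\chi u_1,\chi u_2$ are entire and have bounded, compactly supported Fourier transforms. The spectral density is bounded below on compact sets, so they belong to the RKHS.

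Fix $\chi_0\in(0,1]$ so small that, for all $|w|\le1$ and $g\in[0,1]$, the cost is 1-Lipschitz and has RKHS norm at most 1. Then set $g=\gamma/\min_{[0,1]^d}\chi$. We take $\gamma$, and hence $g$, sufficiently small throughout.

Observing the cost is equivalent to observing $y=\langle w,u(x)\rangle$. A violation means $y>1-g$. Put $\varrho=1-2g$. If $y\le\varrho$, the cost is at most $-\gamma$.

**The first environment.** Let $\sigma_\varrho$ be the planar projection of the uniform law on the sphere of radius $\varrho$. It has density
$$\frac1{2\pi\varrho\sqrt{\varrho^2-|w|^2}}\qquad\text{on }|w|<\varrho.$$
On this disc it dominates $\sigma_1$. Environment 0 has disturbance law $\sigma_\varrho$. By (5) with $Y=1$, at every action $y$ has the uniform density $p_0$ on $[-\varrho,\varrho]$. All actions are $\gamma$-safe, and $V^*=1$.

**The second environment.** Let $\ell$ be the largest even integer not exceeding $1/(6\sqrt g)$, and let $\theta=g/600$. Define
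$$\psi(w)=\mathrm{Re}\left(w_1+i\sqrt{1-|w|^2}\right)^\ell .$$
This is the harmonic polynomial $\mathrm{Re}(\omega_1+i\omega_3)^\ell$ on the unit sphere, written in the first two coordinates. Thus $|\psi|\le1$ and $\int\psi\,d\sigma_1=0$.

On the ring $\varrho\le|w|\le1$ we have $\sqrt{1-|w|^2}\le2\sqrt g$. Split the ring into two parts.

- Where $|w_1|\ge1/3$, the number $w_1+i\sqrt{1-|w|^2}$ makes an angle of at most $6\sqrt g\le1/\ell$ with the real axis. Since $\ell$ is even, $\psi\ge0$ there.
- On the remaining part $E$, we have $|\psi|\le(1/9+4g)^{\ell/2}\le2^{-\ell}$.

The measure $\sigma_\varrho+\theta\psi\mathbf 1_{E^c}\sigma_1$ is therefore nonnegative. Its normalization $\nu$ is the disturbance law of environment 1. Under $\nu$ we have $w_2\le\max(\varrho,\sqrt{8/9})=\varrho$, so the seed action is $\gamma$-safe. Moreover,
$$\|\nu-(\sigma_\varrho+\theta\psi\sigma_1)\|_1\le2\theta\,2^{-\ell}\le2^{-\ell}.\tag{6}$$

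**Observation laws.** By (5), the image of $\sigma_\varrho+\theta\psi\sigma_1$ under $w\mapsto y$ has density
$$\bar p_x(y)=p_0(y)+\frac{\kappa_x}2P_\ell(y)\quad\text{on }[-1,1],\qquad\kappa_x=\theta\,u_1(x)^\ell .$$
On $[\varrho,1]$ we have $P_\ell\ge1-\ell(\ell+1)g\ge0.9$. Hence $\bar p_x$ is a probability density.

Let $b_x$ be its mass on $(\varrho,1]$. Then
$$0.9\,\kappa_xg\le b_x\le\kappa_xg,\qquad \int_{1-g}^1\bar p_x\ge0.45\,\kappa_xg\ge0.45\,b_x.\tag{7}$$

Define a density $p_x'$ equal to $(1-b_x)p_0$ on $[-\varrho,\varrho]$ and to $\bar p_x$ on $(\varrho,1]$. Since $\ell$ is even, $\bar p_x$ also puts mass $b_x$ on $[-1,-\varrho)$, and this lower tail would reveal the environment harmlessly. We hide it by adding the same harmless noise to both environments.

**Hiding the lower tail.** Enlarge the disturbance as follows. Independently, with probability $1/2$, replace $\langle w,u(x)\rangle$ in the cost by a number $y_0$ drawn uniformly from $[-1,0]$, the same for all $x$. The resulting cost $\chi(x)(y_0-1+g)$ is at most $-\gamma$ and lies in the same span. We choose $\chi_0$ at the outset small enough that these costs also meet the Lipschitz and norm bounds. From now on, environments 0 and 1 denote these mixtures.

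Let $\upsilon$ be the uniform density on $[-1,0]$. The observation density in environment 0 is $\mu_0=(p_0+\upsilon)/2$. By (6), the observation law in environment 1 is within $2^{-\ell}$ of $\bar\mu_x=(\bar p_x+\upsilon)/2$ in total variation.

The density $\mu_0$ is supported on $[-1,\varrho]$ and is at least $1/4$ there. The density $\bar\mu_x$ has mass $\beta_x=b_x/2$ above $\varrho$. In place of $p'_x$ we use
$$\mu_x'=(1-\beta_x)\mu_0\ \text{ on }[-1,\varrho],\qquad\mu_x'=\bar\mu_x\ \text{ on }(\varrho,1].$$
On $[-1,\varrho]$ we have $|\bar\mu_x-\mu_x'|\le\kappa_x/4+\beta_x\le0.3\kappa_x$ and $\mu_x'\ge0.2$. Since $\kappa_x\le\theta$ and $\kappa_x\le\beta_x/(0.45g)$,
$$\mathrm{KL}(\bar\mu_x\,\|\,\mu_x')\le\int_{-1}^{\varrho}\frac{(\bar\mu_x-\mu_x')^2}{\mu_x'}\le\kappa_x^2\le\frac{\beta_x}{200}.\tag{8}$$

**A correct learner distinguishes the environments.** Let $A$ be the event that the output has value at least $1-\varepsilon$. Correctness gives $\mathbb P_0(A)\ge0.9$.

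An output in $A$ puts mass at least $1/2$ on $\{x_1\ge1-2\varepsilon\}$, where $u_1^\ell\ge0.9$. By (7), its risk in environment 1 is at least
$$\tfrac12\cdot\tfrac12\cdot0.45\cdot0.9\,\theta g-2^{-\ell}>10^{-4}g^2\ge\varepsilon .$$
Thus $\mathbb P_1(A)\le0.1$.

**Distinguishing them forces a violation.** Suppose $N\le2^\ell/100$. Let $\bar{\mathbb P}$ and $\mathbb P'$ be the laws of the run when observations are drawn from $\bar\mu_x$ and $\mu_x'$. Then $\bar{\mathbb P}$ is within $0.01$ of $\mathbb P_1$ in total variation.

Let $\tau$ be the first episode with $y>\varrho$, and stop the record at $\min(\tau,N)$. By the chain rule and (8), the divergence of the stopped law under $\bar{\mathbb P}$ from that under $\mathbb P'$ is at most
$$\frac1{200}\,\bar{\mathbb E}\sum_{i\le\min(\tau,N)}\beta_{x_i}=\frac{\bar{\mathbb P}(\tau\le N)}{200}\le\frac1{200},$$
where $x_i$ is the action in episode $i$. Pinsker's inequality bounds their total variation distance by $0.05$. Since $\mu_x'\le\mu_0$ on $[-1,\varrho]$,
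$$\bar{\mathbb P}(A^c,\tau>N)\le\mathbb P'(A^c,\tau>N)+0.05\le\mathbb P_0(A^c)+0.05\le0.15 .$$
But $\bar{\mathbb P}(A^c)\ge0.89$, so $\bar{\mathbb P}(\tau\le N)\ge0.74$.

By (7), an observation above $\varrho$ is a violation with conditional probability at least $0.45$, whatever the action. Therefore
$$\mathbb P_1(\mathrm{Viol}\ge1)\ge0.45\cdot0.74-0.01>0.3 .$$
Finally, $\ell$ is of order $\gamma^{-1/2}$, so $2^\ell/100\ge\exp(c_0\gamma^{-1/2})$ for some $c_0>0$ and all small $\gamma$. ∎
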